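# Doubly Exponential Complexity of Dual Coordinate Ascent for Nonquadratic Power Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dual block coordinate ascent, with exact block maximization, for minimizing $\|x\|_q^q/q-\langle d,x\rangle$ over the intersection of two subspaces of $\Re^m$, where $1<q<\infty$. We assume that $d$ and some Kuhn-Tucker vector have norm at most one, and assume nothing about the angle between the subspaces. For $q=2$ the method is Han's algorithm, which reaches a dual gap of $\varepsilon$ in $O(1/\varepsilon)$ iterations in every dimension. We show that, for each fixed $q\ne2$, all large $m$ and all $\varepsilon\le2^{-m}$, the worst-case number of iterations is $(1/\varepsilon)^{2^{\Theta(m)}}$. Even a fixed accuracy, depending only on $q$, can require $2^{2^{\Omega(m^{1/3})}}$ iterations. The lower bounds hold for every order of relaxation. Adding a proximal term to each block step restores a polynomial bound that does not depend on $m$.

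KEY WORDS: dual coordinate ascent, Bregman projection, $\ell_p$ regression, iteration complexity

## 1. Introduction

We study convex programs of the following kind:

$$\begin{array}{ll}\text{Minimize}& \|x\|_q^q/q-\langle d,x\rangle\\ \text{subject to}& x\in V_1\cap\dots\cap V_K,\end{array}\tag{1.1}$$

where $1<q<\infty$, $d\in\Re^m$, and each $V_k$ is a subspace of $\Re^m$. Dual coordinate ascent attaches a multiplier vector to each constraint $x\in V_k$ and maximizes the dual functional over one of these vectors at a time. For $q=2$ it is the projection algorithm of Han [8] and Boyle-Dykstra [4]. Tseng [17] identified that algorithm as coordinate ascent on a differentiable plus a separable concave function, and so extended its convergence to a large class of strictly convex costs, including (1.1) for every $q$. His proof uses compactness and gives no rate. It leaves open whether the quadratic cost is only a convenience or is also what makes the method efficient.

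The known rates do not decide this. The linear rate of Luo and Tseng [12] needs a locally well-conditioned cost and depends on an error bound for the constraints. The $O(1/r)$ bounds of Beck and Tetruashvili [2, 3] involve the radius of a dual level set, and the recent bounds of Peyré [14] involve a bound on the dual iterates. When the $V_k$ meet at a small angle, these quantities can be arbitrarily large although the problem has a Kuhn-Tucker vector of norm one. Bounds in terms of that norm alone are known for two blocks and a quadratic cost [5], and Kamri et al. [10] study the corresponding initial-distance condition numerically. The lower bound of Sun and Ye [16] concerns quadratics and is polynomial in the dimension.

In approximation theory the same method is called the alternating algorithm. It converges when the relevant sum of subspaces is closed [7, 15], and Pinkus [15] asks for its rate. Bargetz and Medjic [1] obtain a linear rate under a regularity condition on the two subspaces.

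In this paper we determine the form of the worst-case complexity. Let $K=2$, and suppose that $d$ and some Kuhn-Tucker vector have norm at most one. For $q=2$, a dual gap of $\varepsilon$ is reached in $O(1/\varepsilon)$ iterations. For each fixed $q\neq2$ and all large $m$, we show that the worst-case number of iterations is

$$(1/\varepsilon)^{2^{\Theta(m)}}\qquad\text{whenever }\varepsilon\le2^{-m}.$$

Thus a rate free of all condition numbers does exist, but its exponent is exponentially small in the dimension. At a fixed small accuracy the count lies between $2^{2^{\Omega(m^{1/3})}}$ and $2^{2^{O(m)}}$. In infinite dimensions, the same construction makes the method stall even though a Kuhn-Tucker vector exists.

[These are iteration counts in exact arithmetic. Our slow instances have doubly exponentially small entries, so we make no claim in terms of bit length.]

Section 2 describes the method. In §3 we prove the upper bound, for any number of subspaces. In §4 we state the lower bounds and derive the main result. Sections 5 and 6 treat two cases in which the dimension plays no role: Han's algorithm, and the method with a proximal term. The slow instances are built in Appendix A.

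Throughout, $1/p+1/q=1$, and $\|\cdot\|$ without a subscript is the $\ell_p$ norm. For real $t$ and $a>0$ we write $[t]^a=|t|^a\,\mathrm{sign}(t)$. We let

$$F(u)=\|u\|^p/p,\qquad Ju=\nabla F(u)=([u_i]^{p-1})_i,\qquad D(u,u')=F(u)-F(u')-\langle Ju',u-u'\rangle .$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $p$, as do the constants in $O(\cdot)$. We write $A\asymp B$ for $cB\le A\le CB$.

## 2. Coordinate Ascent on the Dual Problem

Let $M_k=V_k^\perp$. Writing the constraints of (1.1) as $x=x_k$, $x_k\in V_k$, and assigning a multiplier $y_k$ to $x=x_k$, we obtain the dual problem

$$\begin{array}{ll}\text{Maximize}& -F(d+y_1+\dots+y_K)\\ \text{subject to}& y_k\in M_k,\quad k=1,\dots,K.\end{array}\tag{2.1}$$

This is an $\ell_p$ regression problem with $K$ blocks. Its optimal solutions $y^*$ are the Kuhn-Tucker vectors of (1.1). The block coordinate relaxation (BCR) algorithm of [17] takes the following form.

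**The BCR Algorithm.** Start from $y^0=0$. At iteration $r=1,2,\dots$, select an index $k$ and obtain $y^r$ from $y^{r-1}$ by maximizing (2.1) over $y_k$.

The *cyclic* order is $1,\dots,K,1,\dots,K,\dots$. An order is *essentially cyclic with period $T$* if any $T$ consecutive iterations use every index. We put

$$u^r=d+\textstyle\sum_ky_k^r,\qquad u^*=d+\sum_ky_k^*,\qquad G^r=F(u^r)-F(u^*).$$

The dual gap $G^r$ and the norm $\|u^r\|$ are nonincreasing. The primal iterate is $x^r=Ju^r$, and $x^*=Ju^*$ solves (1.1). The problem and the algorithm are homogeneous in $d$, so we fix the scale.

**Assumption A:** $\|d\|\le1$, and (2.1) has an optimal solution with $\sum_k\|y_k^*\|\le1$.

Let $N_p(m,\varepsilon)$ be the least $r$ such that $G^r\le\varepsilon$, under the cyclic order, for every instance in $\Re^m$ with $K=2$ that satisfies Assumption A.

We will need some standard estimates (cf. [18]). By homogeneity and compactness, for real $s\ne t$,

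$$\frac{[s]^{p-1}-[t]^{p-1}}{s-t}\asymp(|s|+|t|)^{p-2}.\tag{2.2}$$

Integrating (2.2) and using Hölder's inequality gives, for $\|u\|,\|u'\|\le2$ and in any dimension,

$$D(u,u')\ge c\|u-u'\|^{\max(2,p)},\qquad D(u,u')\ge c\|Ju-Ju'\|_q^{\max(2,q)},\tag{2.3}$$

$$\|Ju-Ju'\|_q\le C\|u-u'\|^{\min(2,p)-1}.\tag{2.4}$$

[The second part of (2.3) is the first part for the exponent $q$, because $D(u,u')$ equals the Bregman distance of $\|\cdot\|_q^q/q$ at $(Ju',Ju)$.] Since $G^r=D(u^r,u^*)$, an upper bound on the gap also bounds $\|x^r-x^*\|_q$.

## 3. An Upper Bound without Condition Numbers

Let

$$\alpha=1-\frac1{\max(2,p)},\qquad\beta=\frac1{\max(2,q)},\qquad\Lambda=\frac\alpha\beta=\max\Big(\frac q2,\frac2q\Big).$$

**Proposition 1** *Let Assumption A hold and let the order be essentially cyclic with period $T$. There is a constant $C$, depending only on $p$, $K$ and $T$, such that for $0<\varepsilon\le1$ we have $G^r\le\varepsilon$ whenever*

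$$r\ge(Cm/\varepsilon)^{(3/\beta)(1+\Lambda+\dots+\Lambda^m)}.$$

**Proof:** In this proof constants may depend on $K$ and $T$. If iteration $r$ uses the index $k$, then $Ju^r\perp M_k$, and so $G^{r-1}-G^r=D(u^{r-1},u^r)$. These decrements sum to at most one.

Fix an integer $n\ge T$. By (2.3) and Hölder's inequality, the first $n$ steps have total length at most $Cn^\alpha$. Hence

$$\textstyle\sum_k\|y_k^r-y_k^*\|\le Cn^\alpha,\qquad\forall\,r\le n.\tag{3.1}$$

Among the first $n$ iterations there are $T$ consecutive ones over which the gap falls by at most $C/n$. Let $r$ be the last of them. Every index is used during these iterations, so (2.3) gives

$$|\langle Ju^r,z\rangle|\le Cn^{-\beta}\|z\|,\qquad\forall\,z\in M_k,\ \forall\,k.\tag{3.2}$$

Let $A:M_1\times\dots\times M_K\to\Re^m$ be the summation map, with Euclidean norms $|\cdot|$ on both spaces. Let $E\ge\max(2,T)$, and suppose that $A$ has no singular value in the open interval

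$$I(n)=(n^{-\alpha}/E,\ En^{-\beta}).$$

Split $y^r-y^*=z'+z''$ orthogonally, where $z'$ corresponds to the singular values above $I(n)$ and $z''$ to the rest, including zero. Then

$$|z'|\le n^\beta|u^r-u^*|/E,\qquad|Az''|\le n^{-\alpha}|y^r-y^*|/E.$$

The Euclidean and $\ell_p$ norms on $\Re^m$ differ by a factor of at most $\sqrt m$. Also $\|u^r-u^*\|\le2$ and $\|Ju^r\|_q\le1$. Convexity, (3.1) and (3.2) therefore yield

$$G^n\le G^r\le\langle Ju^r,Az'\rangle+\langle Ju^r,Az''\rangle\le Cm/E.$$

This is at most $\varepsilon$ if $E=C'm/\varepsilon$ with a large enough constant $C'$.

Now put $n_0=T$ and $n_{i+1}=\lceil(E^2n_i^\alpha)^{1/\beta}\rceil\le E^{3/\beta}n_i^\Lambda$. The intervals $I(n_0),\dots,I(n_m)$ are disjoint, and $A$ has at most $m$ nonzero singular values. One of these intervals therefore contains no singular value, and so $G^{n_m}\le\varepsilon$. Finally, $n_m\le E^{(3/\beta)(1+\Lambda+\dots+\Lambda^m)}$. Q.E.D.

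## 4. Lower Bounds

The proof above waits for a gap among the singular values, and each singular value can raise the waiting time to the power $\Lambda$. This may look wasteful. The next result shows that for $p\ne2$ such repeated powering does occur.

**Proposition 2** *Let $p\ne2$ and $K=2$. There are positive constants $\gamma$, $L_0$ and $C$, depending only on $p$, such that the following hold for all $L\ge L_0$, all integers $S\ge1$, and every order of relaxation.*

*(a) There is an instance with $m\le CS$ on which $\|u^r\|\ge2^{-S}$ for all $r\le L^{(1+\gamma)^S}$.*

*(b) There is an instance with $m\le CS^3$ on which $\|u^r\|\ge1/2$ for all $r\le L^{(1+\gamma)^S}$.*

*(c) There is an instance of (2.1), with closed subspaces $M_1,M_2$ of the sequence space $\ell_p$, on which $\|u^r\|\ge1/2$ for all $r$.*

*In each case $\|d\|\le2$, $u^*=0$, and there is an optimal $y^*$ with $\|y_1^*\|+\|y_2^*\|\le L^2$.*

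We prove Proposition 2 in Appendix A. The idea is to make the two-block method imitate a long, prescribed sequence of line searches. These line searches turn the residual from one coordinate axis to the next in small steps, so that its norm hardly decreases. Turning a vector by many small projections is the device behind the Hilbert space counterexamples of Hundal [9], Paszkiewicz [13] and Kopecká-Müller [11].

With two subspaces and a quadratic cost, a search direction stays active once it has started to act. For $p\ne2$, the curvature of $|t|^p$ lets a small auxiliary coordinate switch a direction off, and a direction that acts at time $T$ can be kept off until time $T^{1+\gamma}$. The main difficulty is to operate these switches while keeping the Kuhn-Tucker vector bounded. For $p<2$ the switches can be stored in $d$. For $p>2$ we drive them by the moving residual itself.

Our main result follows from Propositions 1 and 2.

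**Theorem 1** *Let $1<p<\infty$ and $p\ne2$. There are positive constants $c,C,\varepsilon_0,m_0$, depending only on $p$, such that for all $m\ge m_0$,*

$$N_p(m,\varepsilon)\le(1/\varepsilon)^{2^{Cm}}\qquad\text{if }0<\varepsilon\le1/2,\tag{4.1}$$

$$N_p(m,\varepsilon)\ge(1/\varepsilon)^{2^{cm}}\qquad\text{if }0<\varepsilon\le2^{-m},\tag{4.2}$$

$$N_p(m,\varepsilon)\ge2^{2^{cm^{1/3}}}\qquad\text{if }0<\varepsilon\le\varepsilon_0.\tag{4.3}$$

*The lower bounds remain valid for any other order of relaxation.*

**Proof:** The bound (4.1) is Proposition 1 with $K=T=2$. For the lower bounds, divide $d$ by $L^2$ in Proposition 2, so that Assumption A holds, and pad with zero coordinates to reach dimension $m$. We may assume that the constant $C$ of Proposition 2 is at least $4p$.

For (4.2), use part (a) with $S=\lfloor m/C\rfloor$ and $L=\varepsilon^{-1/(4p)}$. If $m$ is large, then $L\ge L_0$ and

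$$G^r\ge2^{-Sp}L^{-2p}/p\ge2^{-m/4}\varepsilon^{1/2}/p>\varepsilon,\qquad\forall\,r\le(1/\varepsilon)^{(1+\gamma)^S/(4p)}.$$

Moreover, $(1+\gamma)^S/(4p)\ge2^{cm}$ for large $m$.

For (4.3), use part (b) with $L=L_0$ and $S=\lfloor(m/C)^{1/3}\rfloor$, and take $\varepsilon_0=(2L_0^2)^{-p}/(2p)$. Q.E.D.

In these instances $x^*=0$ and $\|x^r-x^*\|_q^q=pG^r$, so the primal iterates are slow as well. Since the order is arbitrary, neither random nor greedy selection of the blocks helps. We do not know the exact growth of $\log\log N_p(m,\varepsilon)$ for fixed $\varepsilon$.

Proposition 2 (c) shows in passing that the closedness of $M_1+M_2$ in the convergence theorems of [7, 15] (see the discussion in [1]) cannot be replaced by the assumption that the best approximation is attained in $M_1+M_2$.

## 5. Han's Algorithm is the Exception

For comparison we recall the quadratic case, which is well known (see [5] for a more general result). Let $p=K=2$, let $\Pi_k$ be the orthogonal projector onto $V_k$, and let $W=\Pi_1\Pi_2\Pi_1$. Under the cyclic order,

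$$u^{2n+1}-u^*=-W^n\Pi_1(I-\Pi_2)y_2^*.$$

The operator on the right has squared norm

$$\|W^n(\Pi_1-W)W^n\|\le\max_{0\le t\le1}t^{2n}(1-t)\le1/(2n+1).$$

Under Assumption A this gives $G^{2n+1}\le1/(4n+2)$. Hence $N_2(m,\varepsilon)\le2+1/(2\varepsilon)$ for every $m$. By Theorem 1, $p=2$ is the only exponent for which $N_p(m,\varepsilon)$ is bounded in $m$ for every $\varepsilon>0$.

## 6. A Proximal Term Removes the Dimension

The slowness in Theorem 1 comes from maximizing exactly. Let $\kappa=\min(2,p)$, and replace the block step by

$$y_k:=y_k+\operatorname{argmin}_{z\in M_k}\{F(u+z)+\|z\|^\kappa/\kappa\},\tag{6.1}$$

where $u$ is the current residual. The argument below adapts the one used by DeVore and Temlyakov [6] for the pure greedy algorithm.

**Proposition 3** *Let Assumption A hold, and apply (6.1) in cyclic order. The gap after $t$ cycles is at most $Ct^{-c}$, where $c,C>0$ depend only on $p$ and $K$.*

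**Proof:** Let $G_t$ be the gap after cycle $t$, let $d_t\le2K$ be the total length of the steps in that cycle, and let $B_t=1+d_1+\dots+d_t$. Then $G_{t-1}-G_t\ge cd_t^\kappa$.

The optimality conditions for (6.1), together with (2.4), show that the residual $u$ at the end of cycle $t$ satisfies $|\langle Ju,z\rangle|\le Cd_t^{\kappa-1}\|z\|$ for all $z\in M_k$ and all $k$. By convexity, $G_t\le Cd_t^{\kappa-1}B_t$. Since $B_t\le(1+2K)B_{t-1}$, there is a constant $\theta>0$ such that

$$G_{t-1}\ge G_t(1+cd_t/B_t)\ge G_t(B_t/B_{t-1})^\theta .$$

Hence $G_tB_t^\theta\le G_0\le1$, and so

$$G_{t-1}-G_t\ge c(G_t/B_t)^{\kappa/(\kappa-1)}\ge cG_t^A,\qquad A=(1+1/\theta)\kappa/(\kappa-1).$$

Summing over the first $t$ cycles gives $ctG_t^A\le1$. Q.E.D.

## Appendix A

Here we prove Proposition 2. One construction gives all three parts, with $S=\infty$ for part (c). We first define the instance and then analyze it in three lemmas.

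**Time scales.** If $p>2$, fix an integer $P\ge2$ with $P(p-2)\ge8$. Fix $\gamma\in(0,1/10]$ such that

$$\gamma(4+q)\le(p+q)/4-1\ \text{ if }p<2,\qquad6p^2P\gamma\le1\ \text{ if }p>2.\tag{A.1}$$

This is possible because $p+q=pq>4$. For $s\ge1$, let $\ell_s=35$ in part (a), and let $\ell_s=(s+34)^2$ in parts (b) and (c). Put

$$H_s=L^{(1+\gamma)^s}\ \ (s\ge0),\qquad Q_s=(H_s/H_{s-1})^{1/\ell_s}\ \ (s\ge1).$$

Then $Q_s\le H_{s-1}^\gamma$, and each of $Q_{s-1},Q_{s+1},Q_{s+2}$ that is defined is at least $Q_s^{4/5}$. Also $\log Q_s\ge cs\log L$. Hence, for any fixed $A$, we can choose $L_0$ so large that

$$(2^s\ell_s\log H_s)^A\le Q_s,\qquad\forall\,s\ge1.\tag{A.2}$$

We use (A.2), with an $A$ depending only on $p$, to absorb constants and powers of $2^s$, $\ell_s$ and $\log H_s$ into small powers of $Q_s$.

Let $j_0=0$ and $j_s=\ell_1+\dots+\ell_s$. For $1\le s\le S$, *stage $s$* consists of the indices $j$ with $j_{s-1}<j\le j_s$. For such $j$ let

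$$T_j=H_{s-1}Q_s^{\,j-j_{s-1}},\qquad n_j=\lfloor T_j\rfloor,$$

and let $T_0=L$, $n_0=0$. Thus $T_j=Q_sT_{j-1}\ge2^jL$ and $T_{j_s}=H_s$. *Window $j$* is the set of integers $n$ with $n_{j-1}<n\le n_j$.

**Search directions.** The *main* coordinates have unit vectors $e_1,\dots,e_{S+2}$. Let $E_s=\mathrm{span}(e_s,e_{s+1})$. For $j=j_{s-1}+i$ in stage $s$, let $\chi_j$ be the unit vector in the direction of $(\ell_s-i)e_s+ie_{s+1}$, and let $\chi_0=e_1$. Both $\chi_{j-1}$ and $\chi_j$ lie in $E_s$. Put

$$\psi_j=J\chi_j,\qquad\xi_j=\psi_j(s+1)e_s-\psi_j(s)e_{s+1},\qquad\pi_j=\langle\chi_{j-1},\psi_j\rangle,$$

where $\psi(s)$ is the $e_s$-coordinate of $\psi$. Note that $\langle\xi_j,\psi_j\rangle=0$ and $\xi_{j_1}=e_1$. Let $\nu=\min(1,q-1)$.

**Lemma 1** *Let $j$ be in stage $s$.*

*(a) Every $a\in E_s$ has the form $\lambda\chi_j+\mu\xi_j$, where $\lambda=\langle a,\psi_j\rangle$ and $|\lambda|+|\mu|\asymp\|a\|$. If $\|a\|\le2$, then $g=\langle\xi_j,Ja\rangle$ has the sign of $\mu$, and $|\mu|\le C|g|^\nu$.*

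*(b) $\pi_j\le1$, and the sum of $1-\pi_j$ over stage $s$ is at most $16/\ell_s$.*

**Proof:** (a) The matrix with columns $\chi_j,\xi_j$ has determinant $-1$ and entries bounded by one. Since $J(\lambda\chi_j)$ is orthogonal to $\xi_j$, (2.3) gives

$$\mu g=\langle a-\lambda\chi_j,\,Ja-J(\lambda\chi_j)\rangle\ge c|\mu|^{\max(2,p)}.$$

If $\mu=0$, then $g=0$.

(b) Hölder's inequality gives $\pi_j\le1$ and $\langle\chi_j,\psi_{j-1}\rangle\le1$. Since $\|\chi_j-\chi_{j-1}\|\le8/\ell_s$, we get

$$1-\pi_j\le\langle\chi_j-\chi_{j-1},\psi_j-\psi_{j-1}\rangle\le(8/\ell_s)\|\psi_j-\psi_{j-1}\|_1 .$$

Over the stage, each of the two coordinates of $\psi_j$ moves monotonically between $0$ and $1$. Q.E.D.

**The subspaces.** We specify $M_1$ and $M_2$ by a list of *channels*. A channel is a triple $(o,\epsilon,\xi)$, consisting of a pivot vector $o$, a weight $\epsilon>0$, and a direction $\xi$. There are two kinds.

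- In a *plain channel*, $o$ is a new unit vector, used nowhere else, and $\epsilon=\rho^{1/q}$. We call $\rho$ the *rate* of the channel.
- For each $j$ in a stage $s\le S$ we introduce two new unit vectors $f_j^+,f_j^-$, and put $f_j=f_j^++f_j^-$. *Gate $j$* is the channel $(f_j^+-f_j^-,\ \delta_j,\ \xi_j)$.

Let $M_1$ be the closed span of the pivots, and let $M_2$ be the closed span of the vectors $o+\epsilon\xi$. The remaining data are as follows, where $j$ is in stage $s$ and $\omega_j=\delta_j^{q-1}$.

*Case $p<2$.* Let $\delta_j=Q_s^{1/4}T_j^{-p/4}$. For each $j$, add a plain channel with direction $f_j$ and rate $Q_s^{1/4}/T_j$. Let

$$d=e_1+\textstyle\sum_jT_j^{-1/2}f_j .$$

*Case $p>2$.* Let $\delta_j=(Q_s^{1/2}/T_j)^{1/q}$ and $d=e_1$. For each $s\le S$, introduce new unit vectors $k_{s,1},\dots,k_{s,P-1}$, and put

$$k_{s,0}=\kappa_se_s+e_{s+1}+e_{s+2},\qquad k_{s,P}=\sum_{j\text{ in stage }s}w_jf_j,$$

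$$\kappa_s=2^{-(s+5)(p-1)},\qquad\rho_s=1/H_{s+3},\qquad w_j=\omega_j(\rho_sT_jQ_s^{-1/4})^{-P}.$$

Add $P$ plain channels, with directions $k_{s,i}-k_{s,i-1}$ for $i=1,\dots,P$, each with rate $\rho_s$. We call them the *chain* of stage $s$.

We record a bound on the $w_j$. Writing $H=H_{s-1}$, we have $\omega_j\le H^{-1/p}$, $\ell_s\le H^\gamma$, $T_jQ_s^{-1/4}\ge H$, and $\rho_sH\ge H^{-5\gamma}$. By (A.1),

$$\sum_{j\text{ in stage }s}w_j\le H^{\gamma-1/p+5\gamma P}\le(\rho_sH_{s-1})^{P(p-1)}.\tag{A.3}$$

In both cases the number of coordinates is at most $Cj_S$. This is $O(S)$ in part (a) and $O(S^3)$ in part (b). Also $\|d\|\le2$.

The direction of any channel can be written as $\xi=\epsilon^{-1}(o+\epsilon\xi)-\epsilon^{-1}o$. Applied to gate $j_1$, whose weight is at least $1/H_1$, this splits $e_1$ between $M_1$ and $M_2$ with total norm at most $CH_1$. For $p<2$, the plain channel with direction $f_j$ splits $T_j^{-1/2}f_j$ with total norm at most $CT_j^{1/q-1/2}$. These bounds have sum at most $C$, because $q>2$. Therefore

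$$d=-(y_1^*+y_2^*),\qquad y_k^*\in M_k,\qquad\|y_1^*\|+\|y_2^*\|\le CL^{1+\gamma}\le L^2 .$$

In particular $u^*=0$. It remains to bound $\|u^r\|$ from below.

**The iteration.** Let $Y$ be the space of vectors whose plain pivot coordinates vanish and whose $f_j^+$ and $f_j^-$ coordinates agree for every $j$. The whole space is $M_1\oplus Y$, and $Y$ contains $d$ and all channel directions. The sum of $\epsilon\|\xi\|$ over all channels is finite. Hence, also for $S=\infty$, $M_2$ is the graph of the bounded map $M_1\to Y$ that sends $o$ to $\epsilon\xi$.

If $U\in Y$ and $0\ne y\in M_1$, then $\|U+y\|>\|U\|$ by strict convexity of $|t|^p$. So a step in block 1 is the linear projection onto $Y$ along $M_1$. Under the cyclic order we therefore have $u^1=U^0=d$ and, for $n\ge1$,

$$u^{2n}=U^n+\sum t^no,\qquad u^{2n+1}=U^n=U^{n-1}+\sum\epsilon t^n\xi .$$

The sums run over the channels, and the scalars $t^n$ satisfy $\langle o+\epsilon\xi,Ju^{2n}\rangle=0$. We call $\epsilon t^n$ the *displacement* of the channel at time $n$. For a plain channel, the last condition says that the displacement is

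$$-\rho\,[\langle\xi,Ju^{2n}\rangle]^{q-1}.\tag{A.4}$$

Since $\|u^{2n}\|\le2$, this is $O(\rho)$.

Let $a^n$ be the part of $U^n$ in the main coordinates, and let $b_j^n$ be the coefficient of $f_j$ in $U^n$. Let $v_j^n$ be the scalar $t^n$ of gate $j$, and put

$$\Delta_j^n=\delta_jv_j^n,\qquad g_j^n=\langle\xi_j,Ja^n\rangle=O(1).$$

Dropping indices, the optimality condition for gate $j$ reads $[b+v]^{p-1}-[b-v]^{p-1}=-\delta g$. By (2.2), $v$ has the sign of $-g$, and

$$|v|\,(|b|+|v|)^{p-2}\asymp\delta|g|.\tag{A.5}$$

We will also use the identity $\delta^2\omega^{2-p}=\delta^q$. For $p>2$, put $\varphi_s^n=\langle k_{s,0},Ja^n\rangle$.

The next lemma says that gate $j$ is slow before window $j$, fast inside it, and shut from the end of that window to the end of the following stage.

**Lemma 2** *Let $j$ be in stage $s$, and write $Q=Q_s$ and $T=T_j$.*

*(a) For all $n$, $\Delta_j^n$ has the sign of $-g_j^n$, and $|\Delta_j^n|\le CQ^{1/2}/T$. In particular, $\sum_{n\le T_{j-1}}|\Delta_j^n|\le CQ^{-1/2}$.*

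*(b) $|\Delta_j^n|\ge cQ^{1/2}|g_j^n|/T$ for all $n\le TQ^{-1/4}$.*

*(c) Let $n\le H_{s+1}$. If $p>2$, assume that $\varphi_s^l\ge\kappa_s^2$ whenever $H_{s-1}<l<n$. Then $\sum_{T<l\le n}|\Delta_j^l|\le CQ^{-1/2}$.*

**Proof:** We drop the index $j$. The assertion about signs has already been shown.

*Case $p<2$.* If $|v|>|b|$, then (A.5) gives $|v|\le C\omega$. Hence $|v|\le C\max(|b|,\omega)$ always, and (A.5) yields

$$c\delta^2|b|^{2-p}|g|\le|\Delta|\le C\delta^2\max(|b|,\omega)^{2-p}.\tag{A.6}$$

Let $\rho=Q^{1/4}/T$ and $\eta=b^0=T^{-1/2}$. Then $\delta^2\eta^{2-p}=Q^{1/2}/T$ and $\delta^q=Q^{q/4}T^{-(p+q)/4}$. We have $Q\le H_{s-1}^\gamma$, $T\ge H_{s-1}$ and $H_{s+1}\le H_{s-1}^{1+3\gamma}$. Thus (A.1) gives

$$H_{s+1}\delta^q\le Q^{-1/2}.\tag{A.7}$$

In particular $\delta^2\omega^{2-p}\le1/T\le\delta^2\eta^{2-p}$, so that $\omega\le\eta$.

Only the plain channel with direction $f_j$ changes $b$. At time $n$,

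$$\langle f_j,Ju^{2n}\rangle=[v+b]^{p-1}-[v-b]^{p-1}.$$

By (2.2), this has the sign of $b$ and magnitude comparable to $|b|(|b|+|v|)^{p-2}$. It follows from (A.4) that

$$(1+\rho\theta_n)b^n=b^{n-1},\qquad\text{where }0\le\theta_n\le C,\text{ and }\theta_n\ge c\text{ if }|b^n|\ge\omega .$$

So $b^n$ is positive and nonincreasing, and

$$\eta(1+C\rho)^{-n}\le b^n\le\max\{\omega,\ \eta(1+c\rho)^{-n}\}.$$

Part (a) now follows from (A.6), since $\max(b^n,\omega)\le\eta$. Part (b) follows because $b^n\ge c\eta$ for $n\le1/\rho$.

For $n>T$ we have $(1+c\rho)^{-n}\le\exp(-cQ^{1/4})\le T^{-q}\le\omega$, by (A.2). Hence $b^n\le\omega$ and $|\Delta^n|\le C\delta^q$, and (A.7) gives (c).

*Case $p>2$.* Now (A.5) gives $|v|\le C\omega$. Consequently,

$$|\Delta|\le C\delta^q\min\{1,(\omega/|b|)^{p-2}\},\qquad\text{and}\quad|\Delta|\ge c\delta^q|g|\ \text{ if }|b|=O(\omega).\tag{A.8}$$

Since $\delta^q=Q^{1/2}/T$, this proves (a).

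For $1\le i\le P$, let $z_i^l$ be the total displacement, up to time $l$, of the $i$th channel in the chain of stage $s$. Put $z_0^l=[\varphi_s^l]^{q-1}=O(1)$. Then $b^l=w_jz_P^l$, and for $1\le i<P$ the $k_{s,i}$-coordinate of $U^l$ is $z_i^l-z_{i+1}^l$.

Fix an integer $n$ with $H_{s-1}\le n\le H_{s+1}$. Put $\zeta=\rho_sn\le1/Q$ and

$$Z=\max\{|z_i^l|/\zeta^i:\ 1\le i\le P,\ l\le n\}.$$

Because $0<q-1<1$, we have $|[A-B]^{q-1}-[A]^{q-1}|\le2|B|^{q-1}$ for all real $A,B$. We apply this in (A.4), with $A=\langle k_{s,i-1},Ju^{2l}\rangle$ and $B=\langle k_{s,i},Ju^{2l}\rangle$.

Here $[A]^{q-1}$ equals $z_0^l$ if $i=1$, and $z_{i-1}^l-z_i^l$ otherwise. For $i<P$ we have $|B|^{q-1}\le2Z\zeta^i$. For $i=P$, (A.3) gives $|B|^{q-1}\le C\zeta^P$. Thus

$$z_i^l-z_i^{l-1}=\rho_s\big(z_{i-1}^l+O((1+Z)\zeta^i)\big),\qquad1\le i\le P,\ \ 1\le l\le n.$$

Summing, by induction on $i$,

$$z_i^l=\rho_s^{\,i}\sum_{h=1}^l\binom{l-h+i-1}{i-1}z_0^h+O\big((1+Z)\zeta^{i+1}\big).\tag{A.9}$$

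It follows that $Z\le C+C\zeta(1+Z)$, and hence $Z\le C$.

Taking $n=\lfloor TQ^{-1/4}\rfloor$ gives $|b^l|\le Cw_j\zeta^P\le C\omega$ for all $l\le n$. With (A.8), this proves (b).

Next suppose that $T<n\le H_{s+1}$ and that the assumption in (c) holds. Then

$$z_0^h\ge\kappa_s^{2(q-1)}=4^{-s-5}\qquad\text{for }H_{s-1}<h<n .$$

Take $i=P$ and $l=n$ in (A.9). Each binomial coefficient is at most $n^{P-1}$, and their sum is at least $n^P/P!$. At most $H_{s-1}+1\le2n/Q$ values of $h$ are not covered by the last display. Therefore, by (A.2),

$$z_P^n\ge\zeta^P(c4^{-s}-C/Q)\ge c4^{-s}\zeta^P,\qquad\text{so that}\quad b^n\ge c4^{-s}\omega\,(nQ^{1/4}/T)^P .$$

Since $P(p-2)\ge8$, (A.8) gives

$$|\Delta^n|\le C4^{s(p-2)}Q^{-3/2}T^{-1}(T/n)^8 .$$

The same bound holds with $n$ replaced by any $l\in(T,n]$. Summing over $l$ and using (A.2) proves (c). Q.E.D.

We now show that the main coordinates follow the prescribed line searches. The only channels that change the $e_s$-coordinate are the gates of stages $s-1$ and $s$ and, if $p>2$, the first channels of the chains of stages $s-2$, $s-1$ and $s$. Hence Lemma 2 (a), (A.4) and (A.2) give

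$$|a^n(s+2)|\le C\ell_sQ_s^{-2/5}+CH_s/H_{s+3}\le Q_s^{-1/4},\qquad\forall\,n\le H_s.\tag{A.10}$$

Put $\tau_s=Q_s^{-\nu/5}$, $\lambda_0=1$, and $\lambda_j=\langle a^{n_j},\psi_j\rangle$.

**Lemma 3** *Let $j$ be in stage $s$, let $n$ be in window $j$, and let $\bar a^n$ be the part of $a^n$ in $E_s$.*

*(a) Both coordinates of $\bar a^n$ are at least $-\tau_s^{1/2}$, and one of them is at least $2^{-s-3}$.*

*(b) If $n=n_j$, then $\|\bar a^n-\lambda_j\chi_j\|\le\tau_s$ and $\lambda_j\ge(\pi_j-\ell_s^{-2})\lambda_{j-1}$.*

**Proof:** We use induction on $n$, assuming the lemma for all earlier times. By part (b) for the earlier windows and Lemma 1 (b),

$$\lambda_{j-1}\ge\prod_{s'\le s}(1-17/\ell_{s'})\ge2^{-s}.\tag{A.11}$$

At the start of the window we have

$$\|\bar a^{\,n_{j-1}}-\lambda_{j-1}\chi_{j-1}\|\le\tau_s,\tag{A.12}$$

where the bar still denotes the part in $E_s$. This is trivial for $j=1$, and it is part (b) if $j-1$ is in stage $s$. Otherwise $\chi_{j-1}=\psi_{j-1}=e_s$, so the left side equals $|a^{n_{j-1}}(s+1)|$. By (A.10), this is at most $Q_{s-1}^{-1/4}\le\tau_s$.

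We next verify, for $p>2$, the assumption of Lemma 2 (c) for the stages $s'\in\{s-1,s\}$, $s'\ge1$. A time $l$ with $H_{s'-1}<l<n$ lies in a window of stage $s'$ or of stage $s'+1$. In the first case, part (a), (A.10) and (A.2) give

$$\varphi_{s'}^l\ge\kappa_{s'}2^{-(s'+3)(p-1)}-2\tau_{s'}^{1/2}\ge\kappa_{s'}^2 .$$

In the second case, part (a) and the bound $|a^l(s')|\le\|d\|=1$ give

$$\varphi_{s'}^l\ge2^{-(s'+4)(p-1)}-\tau_{s'+1}^{1/2}-\kappa_{s'}\ge\kappa_{s'}^2 .$$

So Lemma 2 (c) applies up to time $n$ to the gates of stages $s-1$ and $s$, for either range of $p$.

For $n_{j-1}<l\le n$, write $\bar a^l=\bar a^{l-1}+\Delta_j^l\xi_j+R^l$. The remainder $R^l$ has three sources:

- gates $i<j$ of stages $s-1$ and $s$, which are covered by Lemma 2 (c);
- gates $i>j$ of stages $s$ and $s+1$, which are covered by Lemma 2 (a);
- if $p>2$, at most four plain channels, each with rate at most $1/H_{s+1}$.

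Consequently,

$$\sum_{n_{j-1}<l\le n}\|R^l\|\le C\ell_sQ_s^{-2/5}+CH_s/H_{s+1}\le Q_s^{-1/4}.\tag{A.13}$$

Write $\bar a^l=\lambda^l\chi_j+\mu^l\xi_j$, and let $\sigma^l=O(\|R^l\|)$ be the $\xi_j$-component of $R^l$. By (A.12) and (A.13),

$$\lambda^n=\pi_j\lambda_{j-1}+O(\tau_s).\tag{A.14}$$

We also have $\mu^l=\mu^{l-1}+\Delta_j^l+\sigma^l$. By Lemma 1 (a) and Lemma 2 (a), $\Delta_j^l$ has the sign of $-\mu^l$. Hence $\mu^l$ is a multiple of $\mu^{l-1}+\sigma^l$ by a factor in $[0,1]$, and

$$|\mu^l|+|\Delta_j^l|\le|\mu^{l-1}|+|\sigma^l|.\tag{A.15}$$

The first of these facts gives $\mu^n=\Theta\mu^{n_{j-1}}+O(\tau_s)$ for some $\Theta\in[0,1]$. Together with (A.12) and (A.14), this shows that

$$\bar a^n=\lambda_{j-1}\big(\Theta\chi_{j-1}+(1-\Theta)\pi_j\chi_j\big)+O(\tau_s).$$

The first term on the right is a nonnegative vector whose inner product with $\psi_j$ is $\pi_j\lambda_{j-1}\ge2^{-s-1}$. One of its two coordinates is therefore at least $2^{-s-2}$. Part (a) follows from (A.2).

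Finally, let $n=n_j$. By (A.13) and (A.15), the sum of $|\Delta_j^l|$ over the window is at most $C$. The window contains at least $T_jQ_s^{-1/4}/2$ times $l\le T_jQ_s^{-1/4}$. By Lemma 2 (b), one of these times has $|g_j^l|\le CQ_s^{-1/4}$, and then $|\mu^l|\le CQ_s^{-\nu/4}$ by Lemma 1 (a).

By (A.13) and (A.15), we get $|\mu^n|\le CQ_s^{-\nu/4}$ as well. With (A.2), this proves the first assertion of (b). The second follows from (A.14), (A.11) and (A.2). Q.E.D.

We can now finish the proof of Proposition 2. Let $s\le S$ be finite. By Lemma 3 (b) and Lemma 1 (b),

$$\|u^{2\lfloor H_s\rfloor+1}\|\ge\lambda_{j_s}\ge\prod_{s'\le s}(1-17/\ell_{s'}).$$

The product is at least $2^{-s}$ if $\ell_{s'}=35$ for all $s'$. If $\ell_{s'}=(s'+34)^2$, it is at least $1-\sum_{s'\ge1}17/(s'+34)^2\ge1/2$. Since $\|u^r\|$ is nonincreasing, the three bounds follow for the cyclic order, on taking $s=S$ in parts (a) and (b) and letting $s\to\infty$ in part (c).

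Using the same block twice in a row changes nothing, and neither does an initial step in block 1. So after $r$ iterations in any order, the residual is one of the cyclic residuals $u^0,\dots,u^{r+1}$. The bounds therefore hold for every order. Q.E.D.
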